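# Simulation versus Inference: A Tight Separation for Zero-Knowledge Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-knowledge privacy, introduced by Gehrke, Lui and Pass, requires that a mechanism can be simulated from $k$ random rows of the database. This ensures that the mechanism reveals little more about anyone than those rows do. We show that the converse fails almost completely.

For every $k$ between an absolute constant and $n$, we construct a differentially private mechanism on $n$ binary rows whose mutual information with every secret, under every prior, is at most that of $k$ random rows. Yet simulating it with constant privacy parameters requires $n-O(n/k)$ rows.

The mechanism splits a population into two balanced groups. For small constant privacy and failure parameters, and for $C\le k\le n/C$ with $C$ a large constant, the optimal imbalance is $\Theta(\sqrt n)$ under zero-knowledge privacy. It is $\Theta(\sqrt{n/k})$ if we ask only that no secret be noticeably easier to guess than from $k$ rows. In contrast, for statistics with $L_1$ error, this weaker requirement still forces low sample complexity, in every dimension.

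## 1 Introduction

The data of people in a social network are correlated, so a release can expose a person without depending on that person's row. Differential privacy [DMNS06] does not rule this out. Dalenius [Dal77] asked that a release teach nothing new about any individual, but this is incompatible with utility [DN10].

Gehrke, Lui and Pass [GLP11] proposed a relative version of this goal. One declares some aggregate information acceptable, typically $k$ random rows, and requires that a simulator holding this information can reproduce the adversary's output. They called this *zero-knowledge privacy* and achieved it for many statistics. Further mechanisms were obtained in [GHLP12]. Other definitions, such as those of [KM14, LS26], constrain the adversary's inferences directly.

We ask how much more utility is available if we keep the benchmark of $k$ random rows, and keep the guarantee about inferences, but no longer simulate the whole output. The following example shows that the gain can be very large.

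**Example** (A balanced split). Each of $n$ people is a Democrat ($D_j=1$) or a Republican ($D_j=-1$). An experimenter wants to publish an assignment $y\in\{\pm1\}^n$ of the people to two groups, so that the Democrats' lead is nearly the same in both. That is, the *imbalance* $|\sum_j y_jD_j|$ should be small. Coin flips give imbalance about $\sqrt n$. Suppose that she wants $\sqrt n/100$, with probability $0.9$.

When $D$ is uniformly random, an algorithm that misses one percent of the rows incurs imbalance about $\sqrt n/10$ from those rows alone. So for large $n$, every $1$-zero-knowledge private solution has $k\ge0.99n$. The only zero-knowledge guarantee she can offer is that her split is no worse than disclosing nearly the whole database.

Nevertheless, the task has a solution that is $O(1/\sqrt n)$-differentially private and reveals no more information about any secret than a *constant* number of random rows. This holds whatever the correlations in the network, and whatever the adversary already knows.

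### 1.1 Simulating an Output and Guessing a Secret

A database has exponentially many balanced splits. Producing one of them is an ability that a simulator lacks, but it need not help in answering any particular question about the database.

To isolate the second kind of harm, we require the simulator to match the adversary only on each single output, up to an additive error $\eta$. We call this *$\eta$-Dalenius privacy*. It implies that a secret guessed with probability $p$ from the mechanism can be guessed with probability $p-\eta$ from the sample. The formulation follows semantic security [GM84], and the distinction between computing a function and satisfying a relation is familiar from obfuscation [BGI+01]. Dalenius privacy gives no multiplicative bound on very small probabilities, and it does not restrict adversaries whose goal has many correct answers.

The closest earlier results concern the comparison of channels. Exact simulation is Blackwell's order [Bla53]. Requiring that *no* guessing probability increase at all gives the same order [BS16]. Requiring that no mutual information increase gives the weaker *less noisy* order of Körner and Marton [KM77].

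The standard example separating these two orders is randomized response (see [Nai10, MP18]). Reporting each bit truthfully with probability $(1+\theta)/2$ conveys no more information than revealing each bit with probability $\theta^2$, while exact simulation requires revealing each bit with probability $\theta$. In our terms, this separates $k$ rows from $\sqrt{nk}$ rows, the largest gap we know of in earlier work. It leaves open whether a mechanism that leaks no more than $o(n)$ rows can always be approximately simulated from $o(n)$ rows. Our construction shows that it cannot.

### 1.2 Our Results

**Setting #1. Releasing a balanced split:** For $1600\le k\le n$, we construct a $\sqrt{k/n}$-differentially private mechanism whose imbalance is $O(\sqrt{n/k}/\beta)$ with probability $1-\beta$ (Theorem 7). For every real function of its output, there is a function of $k$ random rows with the same mean and no larger variance, on every database. This gives the comparison of mutual information with no additive or multiplicative loss.

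For constant $\epsilon$ and constant $\delta<1$, the mechanism is $(\epsilon,\delta)$-zero-knowledge private only if the simulator receives $n-O(n/k)$ rows. No larger separation is possible for constant $\delta>2\eta$: when $n/k$ is large, every $\eta$-Dalenius private mechanism can be simulated to within $\delta$ from $n-\Omega(n/k)$ rows (Proposition 5). We also determine the optimal imbalance under each definition, up to constant factors (Corollary 8). The constants are large, and we have not optimized them.

**Setting #2. Releasing statistics:** Proposition 15 of [GLP11] shows that a function released accurately in $L_1$ distance with zero-knowledge privacy has low sample complexity. We show that Dalenius privacy with small constant parameters already forces this conclusion. The number of samples is unchanged, and the error grows by a constant factor independent of the dimension (Proposition 12). So the improvement in the first setting has no counterpart for the statistics of [GLP11, Section 3].

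## 2 Dalenius Privacy

### 2.1 Definitions

Fix $n$ and a finite data universe $X$ containing a blank symbol $\perp$. For $D\in X^n$, let $(D_{-i},\perp)$ be $D$ with row $i$ blanked. Let $Samp_k(D)=(J,D_J)$, where $J$ is a uniformly random $k$-subset of $[n]$. The class $RS(k)$ consists of the algorithms that see only this sample. The positions $J$ are visible, as in [GLP11, Proposition 8]. Algorithms are computationally unbounded, and we identify them with their output distributions.

Given a mechanism $San$, an adversary $A$ with auxiliary input $z$, a simulator $S$, a database $D$ and an individual $i$, write

$$Real=Out_A(A(z)\leftrightarrow San(D)),\qquad Sim=S(z,Samp_k(D_{-i},\perp),i,n).$$

Here $Real$ is the string that $A$ outputs after interacting with the mechanism.

**Definition 1** ([GLP11]). $San$ is **$(\epsilon,\delta)$-zero-knowledge private with respect to $RS(k)$** if every $A$ has a simulator $S$ such that, for all $D,z,i$ and all sets $W$ of strings,

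$$\Pr[Real\in W]\le e^\epsilon\Pr[Sim\in W]+\delta,$$

and likewise with $Real$ and $Sim$ exchanged. We omit $\delta$ when it is zero.

**Definition 2.** $San$ is **$\eta$-Dalenius private with respect to $RS(k)$** if every $A$ has a simulator $S$ such that, for all $D,z,i$ and every string $u$,

$$\Pr[Real=u]\le\Pr[Sim=u]+\eta.$$

Suppose a secret $U$ is jointly distributed with $D$ and $z$ in any way. Averaging Definition 2 gives $\Pr[Real=U]\le\Pr[Sim=U]+\eta$, however many values $U$ takes. Also, Definition 1 implies Definition 2 with $\eta=\epsilon+\delta$.

Our mechanism has a further property, which compares experiments through the variances of unbiased estimators. Comparisons of this kind are classical (see [Tor91]).

**Definition 3.** A non-interactive mechanism $San$ with finite range is **$\eta$-dominated by $k$ samples** if for every real function $h$ there is a real function $F$ such that, for every $D$,

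$$\mathbb E\,F(Samp_k(D))=\mathbb E\,h(San(D)),\qquad \operatorname{Var}F(Samp_k(D))\le\eta^2\operatorname{Var}h(San(D)).$$

Recall that such a mechanism is $\epsilon$-differentially private if changing one row changes the probability of each output by a factor of at most $e^\epsilon$.

**Proposition 4.** *Suppose $San$ is $\eta$-dominated by $k$ samples, where $\eta\le1$.*

1. *For every finitely supported joint distribution of a secret $U$, side information $Z$ and a database $D$,*
$$I(U;San(D)\mid Z)\le I(U;Samp_k(D)\mid Z).$$
2. *If $San$ is also $\epsilon$-differentially private, then it is $(\eta+\epsilon)$-Dalenius private with respect to $RS(k)$.*

No row is blanked in the first part. Its proof uses the concavity and $\chi^2$ criteria for the less noisy order [vD97, MP18], and we include the argument for completeness.

*Proof.* For the first part, condition on $Z$. For a prior $\pi$ on databases, let $P_\pi$ and $Q_\pi$ be the laws of $San(D)$ and $Samp_k(D)$. By Definition 3, $F$ has the same mean as $h$ and no larger second moment, on every database. Hence, for $\pi$ of full support and any $\pi'$,

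$$
\begin{aligned}
1+\chi^2(P_{\pi'}\|P_\pi)&=\max_h\left(2\mathbb E_{P_{\pi'}}h-\mathbb E_{P_\pi}h^2\right)\\
&\le\max_F\left(2\mathbb E_{Q_{\pi'}}F-\mathbb E_{Q_\pi}F^2\right)=1+\chi^2(Q_{\pi'}\|Q_\pi).
\end{aligned}
$$

Let $\Delta(\pi)$ be the entropy of $Q_\pi$ minus the entropy of $P_\pi$, in nats. Its second derivative at $\pi$ in the direction $\pi'-\pi$ is $\chi^2(P_{\pi'}\|P_\pi)-\chi^2(Q_{\pi'}\|Q_\pi)\le0$. By continuity, $\Delta$ is concave on the whole simplex. If $\pi_U$ is the law of $D$ given $U$, then

$$I(U;Samp_k(D))-I(U;San(D))=\Delta(\pi)-\mathbb E\,\Delta(\pi_U)\ge0.$$

For the second part, fix $A$ and $z$. Let $h_u(y)$ be the probability that $A(z)$ outputs $u$ on receiving $y$, and let $F_u$ be the corresponding function from Definition 3. Put $D'=(D_{-i},\perp)$ and $q_u=\mathbb E\,h_u(San(D'))$. On a sample from $D'$, the vector $\vec F=(F_u)_u$ satisfies

$$\mathbb E\|\vec F-q\|_2^2\le\eta^2\sum_u\mathbb E\,h_u(San(D'))^2\le\eta^2.$$

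The simulator projects $\vec F$ onto the set of nonnegative vectors with sum at most one, which is closed and convex in $\ell_2$. It samples its output from the projection, assigning any leftover mass arbitrarily. Projection does not increase the distance to $q$, so $\Pr[Sim=u]\ge q_u-\eta$. Finally, differential privacy gives $q_u\ge e^{-\epsilon}\Pr[Real=u]\ge\Pr[Real=u]-\epsilon$. □

### 2.2 Dalenius Privacy vs. Zero-Knowledge Privacy

Dalenius privacy implies a weak form of simulation.

**Proposition 5.** *Suppose $San$ is $\eta$-Dalenius private with respect to $RS(k)$, and let $1\le\ell\le n$. If $D$ and $D'$ differ in at most $\ell$ rows, then the outputs of any adversary on $D$ and $D'$ have statistical distance at most $2\eta+k\ell/n$. Consequently, $San$ is $(0,2\eta+k\ell/n)$-zero-knowledge private with respect to $RS(n-\ell+1)$.*

*Proof.* Fix an adversary and a set $W$. Consider the new adversary that reports one bit, indicating whether the original output lies in $W$. Apply Definition 2 to it with $u=0$ and with $u=1$. On every database, its simulator then outputs $1$ with the correct probability up to $\pm\eta$. With the same $J$, the simulator's inputs on $D$ and $D'$ differ with probability at most $k\ell/n$. This proves the first claim.

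Given $n-\ell+1$ rows of $(D_{-i},\perp)$, a simulator fills the other rows with $\perp$ and runs the interaction itself. Its database differs from $D$ in at most $\ell$ rows, so the first claim applies. □

## 3 Releasing a Balanced Split

In this section $X=\{-1,1,\perp\}$, and the mechanisms that we construct read $\perp$ as $1$. A mechanism with outputs $y\in\{\pm1\}^n$ is **$(\alpha,\beta)$-balanced** if, for every $D\in\{\pm1\}^n$, its output lies in

$$W_D=\Big\{y:\Big|\sum_jy_jD_j\Big|\le\alpha\Big\}$$

with probability at least $1-\beta$.

### 3.1 The Optimal Imbalance

**Proposition 6.** *Let $San$ be $(\alpha,\beta)$-balanced.*

1. *If $San$ is $(\epsilon,\delta)$-zero-knowledge private with respect to $RS(K)$ and $\beta+\delta<1$, then*
$$\alpha+1\ge e^{-\epsilon}(1-\beta-\delta)\sqrt{n-K}.$$
2. *If $San$ is $\eta$-Dalenius private with respect to $RS(k)$, where $k\ge1$ and $\gamma=1-\beta-2\eta>0$, then*
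$$\alpha+1\ge\frac\gamma2\sqrt{\left\lfloor\frac{\gamma n}{2k}\right\rfloor}.$$

*Proof.* A sum of $\ell\ge1$ independent uniform signs takes each value with probability at most $1/\sqrt\ell$. Its values are spaced two apart, so it lies in a given interval of length $2\alpha$ with probability at most $(\alpha+1)/\sqrt\ell$. Thus, if $D$ is uniform in $\{\pm1\}^n$ and $y$ is produced without reading $\ell$ of its rows,

$$\Pr[y\in W_D]\le(\alpha+1)/\sqrt\ell.\tag{1}$$

For the first part, let the adversary output the split. Its simulator lands in $W_D$ with probability at least $e^{-\epsilon}(1-\beta-\delta)$ for every $D$. Apply (1) with $\ell=n-K$.

For the second part, let $\ell=\lfloor\gamma n/(2k)\rfloor$, and let $D'$ be $D$ with its first $\ell$ rows blanked. Proposition 5 gives $\Pr[San(D')\in W_D]\ge\gamma/2$. Apply (1) again. Both claims are trivial when $\ell=0$. □

The first bound is easy to match.

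**Example** (A zero-knowledge private split). Let $0<\epsilon\le1$. Sample a set $J$ of $K$ rows. Using the exponential mechanism [MT07], choose $y$ with probability proportional to $\exp(-\frac\epsilon2|\sum_{j\in J}y_jD_j|)$. The normalizing constant does not depend on $D$, so blanking one row changes each probability by a factor of at most $e^\epsilon$. The simulator can run the same procedure, so the mechanism is $\epsilon$-zero-knowledge private with respect to $RS(K)$.

Binomial probabilities decrease away from the center. Hence $|\sum_{j\in J}y_jD_j|$ has tails no heavier than those of the two-sided geometric weights, and its mean is $O(1/\epsilon)$. The signs outside $J$ are uniform. The expected imbalance is therefore $O(\sqrt{n-K}+1/\epsilon)$.

Our main theorem matches the second bound.

**Theorem 7.** *Let $0<\eta\le1$ and $1600/\eta^2\le k\le n$. There is a non-interactive mechanism $San$ with the following properties.*

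1. *It is $\eta\sqrt{k/n}$-differentially private.*
2. *It is $\left(\frac{2500}{\eta\beta}\sqrt{n/k},\,\beta\right)$-balanced for every $\beta\in(0,1)$.*
3. *It is $\eta$-dominated by $k$ samples.*

*In particular, it satisfies the mutual information inequality of Proposition 4, and it is $2\eta$-Dalenius private with respect to $RS(k)$.*

**Corollary 8.** *Fix $\epsilon>0$, $\delta\in[0,1)$, $\eta\in(0,1]$ and $\beta\in(0,1)$. The following hold, with $C$ and the implied constants depending only on these parameters.*

1. *If the mechanism of Theorem 7 is $(\epsilon,\delta)$-zero-knowledge private with respect to $RS(K)$, then $K\ge n-O(n/k)$.*
2. *Suppose $\beta+\delta<1$ and $k\le n-C$. Among mechanisms that are $(\epsilon,\delta)$-zero-knowledge private with respect to $RS(k)$, the optimal imbalance at failure probability $\beta$ is $\Theta(\sqrt{n-k})$.*
3. *Suppose $\beta+2\eta<1$ and $C\le k\le n/C$. Among mechanisms that are $\eta$-Dalenius private with respect to $RS(k)$, it is $\Theta(\sqrt{n/k})$.*

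*Proof.* For the first part, combine Theorem 7 and Proposition 6 at failure probability $(1-\delta)/2$. The other lower bounds are Proposition 6. The upper bounds follow from the preceding example with Markov's inequality, and from Theorem 7 with $\eta/2$ in place of $\eta$. □

The rest of this section proves Theorem 7. The idea is to give each split a weight that is a low-degree polynomial in its signed imbalance and also resembles a Cauchy density.

Low degree makes the output distribution an average of *signed* measures, each computable from $k$ rows. A simulator cannot sample from these measures, but an estimator can integrate against them. The Cauchy shape then lets us convert variance bounds under the uniform distribution into variance bounds under the output distribution, losing only a constant factor.

### 3.2 The Mechanism

Set

$$\lambda=\frac{\eta^2k}{1600},\qquad b=\sqrt{\frac n\lambda}=\frac{40}\eta\sqrt{\frac nk},$$

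and let $N$ be the least integer with $N\ge16\lambda$ and $N\equiv2\pmod4$. Then

$$\lambda\ge1,\qquad 1\le b\le\sqrt n,\qquad N\le20\lambda\le k/4.$$

Define

$$c(\xi)=\sum_{j=0}^{N/2}\frac{(-1)^j\xi^{2j}}{(2j)!},\qquad a=\sum_{j=0}^{N/2}\frac1{(2j)!},\qquad p(\xi)=\frac{a-c(\xi)}{1+\xi^2}.$$

The numerator of $p$ vanishes at $\xi=\pm\sqrt{-1}$, so $p$ is a real polynomial of degree $N-2$. Note that $1.5\le a\le\cosh1<1.55$.

For $v\in\{\pm1\}^n$, let $t=t(v)=\sum_jv_j$ and $x=t/b$. Expectations, inner products and norms of functions of $v$ refer to the uniform distribution. Put

$$\kappa=\mathbb E\,p(x),\qquad\psi(v)=p(x)/\kappa.$$

Writing $\odot$ for the coordinatewise product, the mechanism is

$$\Pr[San(D)=y]=2^{-n}\,\psi(y\odot D).$$

The next lemma shows that $p>0$, so this is a probability distribution. To run the mechanism, draw $t$ from the induced distribution on $n+1$ values, choose a uniform $v$ with that sum, and output $v\odot D$.

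**Lemma 9.** *The polynomial $p$ has the following properties.*

- *(a) For every real $\xi$, we have $p(\xi)\ge\frac1{2(1+\xi^2)}$ and $|p'(\xi)|\le7p(\xi)$.*
- *(b) $\mathbb E[(1+x^2)p(x)^2]\le18\kappa$.*
- *(c) For $s\ge1$, we have $\mathbb E[p(x)\mathbf 1_{|x|>s}]\le62\kappa/s$.*

*Proof.* Let $R(\xi)=\cos\xi-c(\xi)$, which is an even function. The $N$th derivative of $\cos$ is $-\cos$, and the last term of $c$ is $-\xi^N/N!$. So for $\xi\ge0$, Taylor's formula gives

$$R(\xi)=\int_0^\xi(1-\cos(\xi-u))\frac{u^{N-1}}{(N-1)!}\,du,\qquad R'(\xi)=\int_0^\xi(1-\cos(\xi-u))\frac{u^{N-2}}{(N-2)!}\,du.$$

In particular, $0\le R(\xi)\le2\xi^N/N!$.

Where $u\ge(N-1)/3$, the second integrand is at most three times the first. The rest of the second integral is at most $2((N-1)/3)^{N-1}/(N-1)!\le2$. Hence $|R'|\le3R+2$ everywhere.

The numerator $V=a-c=a-\cos+R$ therefore satisfies

$$\tfrac12+R\le V\le2.55+R,\qquad|V'|\le3+3R\le6V.\tag{2}$$

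The derivative of $\ln(1+\xi^2)$ has absolute value at most one, so (a) follows.

Now let $w=\mathbb E[1/(1+x^2)]\le1$. Part (a) gives $\kappa\ge w/2$. Since $\mathbb E\,x^2=\lambda$, Jensen's inequality gives $w\ge1/(1+\lambda)\ge e^{-\lambda}$.

The even moments of a sum of signs are at most the corresponding Gaussian moments. Thus $\mathbb E\,x^{2N}\le(2N-1)!!\,\lambda^N\le(2\lambda)^NN!$, and

$$\|R(x)\|^2\le\frac{4(2\lambda)^N}{N!}\le4\left(\frac{2e\lambda}N\right)^N\le4\left(\frac e8\right)^N\le4e^{-16\lambda}.$$

It follows that $\|R(x)\|\le2e^{-7}w\le w/100$. By (2) and the triangle inequality,

$$\mathbb E[(1+x^2)p(x)^2]=\mathbb E\frac{V(x)^2}{1+x^2}\le\left(2.55\sqrt w+\frac w{100}\right)^2\le9w\le18\kappa.$$

This proves (b).

For (c), let $\mu$ be the smallest probability of a possible value of $t$ in $[-b,b]$. There are at least $\lfloor b\rfloor\ge b/2$ such values, so $w\ge\mu b/4$. Each value outside this interval has probability at most $\mu$. Since the values are spaced two apart,

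$$\mathbb E\frac{\mathbf 1_{|x|>s}}{1+x^2}\le2\mu\left(\frac1{s^2}+\frac12\int_{sb}^\infty\frac{b^2}{u^2}\,du\right)\le\frac{3\mu b}s\le\frac{12w}s.$$

Using (2) once more,

$$\mathbb E[p(x)\mathbf 1_{|x|>s}]\le2.55\cdot\frac{12w}s+\frac{\mathbb E\,R(x)}{1+s^2}\le\frac{31w}s\le\frac{62\kappa}s.$$

□

### 3.3 Estimating Symmetric Polynomials from a Sample

Let $L_j$ be the space of real functions on the $j$-subsets of $[n]$, with the inner product given by the uniform distribution. We use two operators.

- For $j\le k$, the operator $P_{j,k}:L_j\to L_k$ averages a function over the $j$-subsets of a given $k$-set. Its adjoint averages over supersets.
- The operator $M_j=P_{j-1,j}P_{j-1,j}^*$ on $L_j$ averages over one step of a random walk. The step deletes a uniform element of the set and then adds a uniform element from outside the remaining set.

**Lemma 10.** *Let $1\le j\le k/4$ and $g\in L_j$. Then*

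$$\|P_{j,k}(g-\mathbb Eg)\|\le\sqrt{\frac jk}\,\|g\|,\qquad\|P_{j,k}(g-M_jg)\|\le\frac2{\sqrt{jk}}\,\|g\|.$$

*Proof.* We use the standard decomposition of functions on a slice (see [Fil16], and [BG01] for its use in sampling). Let $E_r\subseteq L_j$ be the span of the functions

$$I\mapsto\prod_{s=1}^r\big(\mathbf 1[a_s\in I]-\mathbf 1[b_s\in I]\big),\tag{3}$$

where $a_1,b_1,\dots,a_r,b_r\in[n]$ are distinct. For $j\le n/2$, the space $L_j$ is the orthogonal direct sum of $E_0,\dots,E_j$, and $E_0$ consists of the constants.

Write $(m)_r=m(m-1)\cdots(m-r+1)$. The operator $P_{j,k}$ maps (3) to the same product on $k$-sets, multiplied by $(j)_r/(k)_r$. Indeed, the average vanishes by symmetry unless the $k$-set contains exactly one element of each pair. In that case, the product is nonzero exactly when the $j$-subset contains all $r$ of these elements. By taking complements, the adjoint maps the product on $k$-sets back to (3), multiplied by $(n-k)_r/(n-j)_r$.

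So $P_{j,k}^*P_{j,k}$ acts on $E_r$ as the scalar

$$\frac{(j)_r}{(k)_r}\cdot\frac{(n-k)_r}{(n-j)_r}\le\left(\frac jk\right)^r.$$

The first inequality follows, since $g-\mathbb Eg$ has no component in $E_0$.

The same calculation shows that $M_j$ acts on $E_r$ as the scalar

$$\left(1-\frac rj\right)\left(1-\frac r{n-j+1}\right)\in\left[1-\frac{2r}j,\,1\right].$$

The operator in the second inequality therefore has norm at most $\max_{r\ge1}\frac{2r}j(j/k)^{r/2}$. Since $j/k\le1/4$, this maximum is attained at $r=1$. □

For $I\subseteq[n]$, let $\chi_I(v)=\prod_{i\in I}v_i$. Let $m_j^J$ be the average of $\chi_I$ over the $j$-subsets $I$ of $J$, and put $m_j=m_j^{[n]}$. A symmetric function of degree at most $k$ on $\{\pm1\}^n$ has a unique expansion $\phi=\sum_j\phi_jm_j$. For a $k$-set $J$, define

$$\phi^J=\sum_j\phi_jm_j^J.$$

This function depends only on $v_J$. Its average over $J$ is $\phi$. For each $J$, its average over $v$ is $\phi_0=\mathbb E\phi$.

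For a quantity $Y$ depending on a uniform $k$-set $J$, write $\operatorname{rms}Y=(\mathbb E_JY^2)^{1/2}$.

**Lemma 11.** *Let $\phi$ be symmetric of degree less than $N$, where $N\le k/4$. For every $G:\{\pm1\}^n\to\mathbb R$,*

$$\operatorname{rms}\langle G,\phi^J-\phi\rangle\le\sqrt{\frac Nk}\,\|G\|\,\|\phi\|,\tag{4}$$

$$\operatorname{rms}\langle G,t\phi^J-(t\phi)^J\rangle\le2\sqrt{\frac nk}\,\|G\|\,\|\phi\|.\tag{5}$$

Intuitively, $\phi^J$ may be very far from $\phi$, but its errors for different $J$ point in many different directions, so no fixed $G$ sees much of them. In the same sense, sampling nearly commutes with multiplication by $t/\sqrt n$.

*Proof.* Define $g_j\in L_j$ by $g_j(I)=\langle G,\chi_I\rangle$. Parseval's identity gives

$$\|G\|^2=\sum_j\binom nj\|g_j\|^2,\qquad\|\phi\|^2=\sum_j\binom nj^{-1}\phi_j^2.\tag{6}$$

We have $\langle G,m_j^J\rangle=(P_{j,k}g_j)(J)$ and $\langle G,m_j\rangle=\mathbb Eg_j$. By the triangle inequality and Lemma 10, the left side of (4) is at most $\sqrt{N/k}\sum_j|\phi_j|\,\|g_j\|$. Cauchy–Schwarz and (6) now give (4).

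For (5), start from

$$t\chi_I=\sum_{i\in I}\chi_{I\setminus\{i\}}+\sum_{i\notin I}\chi_{I\cup\{i\}},$$

and average over the $j$-subsets $I$ of $J$. Such a subset can be generated by choosing a uniform $(j+1)$-subset of $J$ and deleting a uniform element. Therefore

$$\langle G,tm_j^J\rangle=j\langle G,m_{j-1}^J\rangle+(n-j)\,(P_{j+1,k}M_{j+1}g_{j+1})(J),$$

where the first term is absent if $j=0$.

Averaging over all $j$-subsets of $[n]$ instead gives $tm_j=jm_{j-1}+(n-j)m_{j+1}$. Hence

$$\langle G,(tm_j)^J\rangle=j\langle G,m_{j-1}^J\rangle+(n-j)\,(P_{j+1,k}g_{j+1})(J).$$

Subtract the two identities and apply Lemma 10, which is allowed because $j+1\le N\le k/4$. The left side of (5) is at most

$$\sum_j|\phi_j|\frac{2(n-j)}{\sqrt{(j+1)k}}\|g_{j+1}\|\le2\sqrt{\frac nk}\sum_j\binom nj^{-1/2}|\phi_j|\cdot\binom n{j+1}^{1/2}\|g_{j+1}\|.$$

Here we used $\binom n{j+1}=\binom nj\frac{n-j}{j+1}$. Cauchy–Schwarz and (6) give (5). □

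### 3.4 Privacy and Utility of the Mechanism

*Proof of Theorem 7.*

**Differential privacy:** Changing one row changes $t(y\odot D)/b$ by at most $2/b$. By Lemma 9(a), the logarithm of each output probability changes by at most $14/b\le\eta\sqrt{k/n}$.

**Balance:** The vector $v=San(D)\odot D$ has density $\psi$, and the imbalance is $b|x|$. Apply Lemma 9(c) with $s=62/\beta$. With probability at least $1-\beta$, the imbalance is at most $62b/\beta\le\frac{2500}{\eta\beta}\sqrt{n/k}$.

**Domination:** Given $h$, define

$$F(J,D_J)=2^{-n}\sum_yh(y)\,\psi^J(y\odot D).$$

This is well defined because $\psi$ is symmetric of degree at most $N-2$, and $\psi^J$ reads only coordinates in $J$. Averaging over $J$ shows that $F$ is unbiased on every database.

To bound its variance, fix $D$. Let $f$ and $\sigma^2$ be the mean and variance of $h(San(D))$, and put $H(v)=h(v\odot D)-f$. Then $\langle H,\psi\rangle=0$ and $\mathbb E[H^2\psi]=\sigma^2$. Since $\mathbb E_v\psi^J=1$, we have

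$$F-f=\langle H,\psi^J-\psi\rangle.$$

Write $H=G_0+xG_1$, where

$$G_0=\frac H{1+x^2},\qquad G_1=\frac{xH}{1+x^2}.$$

This decomposition depends on $D$, but it is used only in the analysis. Parts (a) and (b) of Lemma 9 give

$$\|G_0\|^2+\|G_1\|^2=\mathbb E\frac{H^2}{1+x^2}\le2\kappa\sigma^2,\qquad\|\psi\|^2+\|x\psi\|^2\le\frac{18}\kappa.\tag{7}$$

The product of these two bounds is $36\sigma^2$, independently of $\kappa$. Now expand

$$F-f=\langle G_0,\psi^J-\psi\rangle+\langle G_1,(x\psi)^J-x\psi\rangle+\frac1b\langle G_1,t\psi^J-(t\psi)^J\rangle.$$

Both $\psi$ and $x\psi$ are symmetric of degree less than $N$. Apply (4) to the first two terms and (5) to the third, recalling that $n/b^2=\lambda$. Together with Cauchy–Schwarz and (7), this gives

$$
\begin{aligned}
\operatorname{rms}(F-f)&\le\sqrt{\frac Nk}\big(\|G_0\|\|\psi\|+\|G_1\|\|x\psi\|\big)+2\sqrt{\frac\lambda k}\,\|G_1\|\|\psi\|\\
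&\le6\sigma\,\frac{\sqrt N+2\sqrt\lambda}{\sqrt k}\ \le\ \frac{6(\sqrt{20}+2)}{40}\,\eta\sigma\ \le\ \eta\sigma.
\end{aligned}
$$

Thus $San$ is $\eta$-dominated by $k$ samples. The remaining assertions follow from Proposition 4. □

## 4 Releasing Statistics

We now show that dropping simulation does not remove the sample complexity barrier for statistics. As in [GLP11], a function $g:X^n\to\mathbb R^m$ has **$(\alpha,\beta)$-sample complexity with respect to $RS(k)$** if some algorithm in $RS(k)$ estimates $g(D)$ within $L_1$ distance $\alpha$ with probability at least $1-\beta$, for every $D$.

**Proposition 12.** *Let $San$ be a non-interactive mechanism with finite range in $\mathbb R^m$ that is $\eta$-Dalenius private with respect to $RS(k)$. Suppose $\alpha>0$ and $\Pr[\|San(D)-g(D)\|_1\le\alpha]\ge1-\beta$ for every $D$. Then, for every $\gamma>0$, the function $g$ has*

$$\left(\frac{\alpha\ln3}\gamma,\ 3(\beta+\eta+\gamma)\right)\text{-sample complexity with respect to }RS(k).$$

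Intuitively, the cell of a random grid that contains $g(D)$ is a secret with one correct answer. The mechanism usually reveals it, so the sample must reveal it too. Random grids of this kind are a standard tool (see [RR07]).

*Proof.* Let $\Omega$ be the finite set of all values of $g$ and all outputs of $San$. Cut each coordinate axis at the points of an independent Poisson process of rate $\gamma/\alpha$. Let the auxiliary input $z$ describe the resulting partition of $\Omega$, and let $z(\omega)$ be the cell containing $\omega$. Then

$$\Pr_z[z(\omega)=z(\omega')]=\exp(-\gamma\|\omega-\omega'\|_1/\alpha).\tag{8}$$

Consider the adversary that outputs $z(San(D))$, and let $S$ be its simulator. For every $D$, the adversary outputs $z(g(D))$ with probability at least $(1-\beta)e^{-\gamma}\ge1-\beta-\gamma$. Apply Definition 2 with $i=1$ and $u=z(g(D))$, and average over $z$. The simulator fails to output this cell with probability at most $\beta+\eta+\gamma$.

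Given a sample $\rho$ from $(D_{-1},\perp)$, call $\omega\in\Omega$ *popular* if $S(z,\rho,1,n)=z(\omega)$ with probability at least $2/3$ over $z$ and the coins of $S$. Our estimator outputs any popular point, or zero if there is none.

By Markov's inequality, $g(D)$ is popular with probability at least $1-3(\beta+\eta+\gamma)$ over $\rho$. Any two popular points share a cell with probability at least $1/3$. By (8), they are within distance $\alpha\ln3/\gamma$ of each other. So the estimator is accurate whenever $g(D)$ is popular. □

## References

[BG01] M. Bloznelis and F. Götze, *Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics*, Ann. Statist. **29** (2001).

[BGI+01] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, and K. Yang, *On the (im)possibility of obfuscating programs*, CRYPTO, 2001.

[Bla53] D. Blackwell, *Equivalent comparisons of experiments*, Ann. Math. Statist. **24** (1953).

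[BS16] N. Bordenabe and G. Smith, *Correlated secrets in quantitative information flow*, CSF, 2016.

[Dal77] T. Dalenius, *Towards a methodology for statistical disclosure control*, Statistisk Tidskrift **15** (1977).

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith, *Calibrating noise to sensitivity in private data analysis*, TCC, 2006.

[DN10] C. Dwork and M. Naor, *On the difficulties of disclosure prevention in statistical databases or the case for differential privacy*, J. Privacy and Confidentiality **2** (2010).

[Fil16] Y. Filmus, *An orthogonal basis for functions over a slice of the Boolean hypercube*, Electron. J. Combin. **23** (2016).

[GHLP12] J. Gehrke, M. Hay, E. Lui, and R. Pass, *Crowd-blending privacy*, CRYPTO, 2012.

[GLP11] J. Gehrke, E. Lui, and R. Pass, *Towards privacy for social networks: A zero-knowledge based definition of privacy*, TCC, 2011. Numbering refers to the full version of May 20, 2011.

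[GM84] S. Goldwasser and S. Micali, *Probabilistic encryption*, J. Comput. System Sci. **28** (1984).

[KM77] J. Körner and K. Marton, *Comparison of two noisy channels*, Topics in Information Theory, North-Holland, 1977.

[KM14] D. Kifer and A. Machanavajjhala, *Pufferfish: A framework for mathematical privacy definitions*, ACM Trans. Database Syst. **39** (2014).

[LS26] L. Lu and K. Sridharan, *Predictability as a fine-grained measure for privacy*, arXiv:2606.20546, 2026.

[MP18] A. Makur and Y. Polyanskiy, *Comparison of channels: Criteria for domination by a symmetric channel*, IEEE Trans. Inform. Theory **64** (2018).

[MT07] F. McSherry and K. Talwar, *Mechanism design via differential privacy*, FOCS, 2007.

[Nai10] C. Nair, *Capacity regions of two new classes of two-receiver broadcast channels*, IEEE Trans. Inform. Theory **56** (2010).

[RR07] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NIPS, 2007.

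[Tor91] E. Torgersen, *Comparison of statistical experiments*, Cambridge University Press, 1991.

[vD97] M. van Dijk, *On a special class of broadcast channels with confidential messages*, IEEE Trans. Inform. Theory **43** (1997).
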